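\documentclass{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bp}{\mathbf{p}}

\title{Data Echoing in General Norms and under Heavy-Tailed Noise}
\author{Claude}
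\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An optimizer that outruns its data loader can \emph{echo}: it takes $K$ gradient steps on each of $T$ minibatches of size $B$. Agarwal et al.\ (2020) analyzed this practice for smooth Lipschitz losses in Euclidean space, and obtained acceleration for quadratics. We prove an accelerated guarantee for general convex losses in any norm with a uniformly convex mirror map. The losses may have any degree of H\"older smoothness, and the gradient noise may have infinite variance. After $O(\log\log K)$ batches, the error is the accelerated rate for $KT$ \emph{exact} gradients plus the statistical rate for $BT$ examples, with no logarithmic factors. Both terms are optimal on high-dimensional $\ell_q$ balls, $q\ge2$. We show that the requirement on the number of batches cannot be improved as a function of $K$, even for smooth losses with bounded variance. For smooth Lipschitz losses and a strongly convex mirror map, it drops to $O(\log^*K)$.
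\end{abstract}

\section{Introduction}

In many training pipelines, reading and preparing a minibatch takes longer than differentiating the loss on it. \emph{Data echoing} \cite{choi} spends the waiting time on further steps with the batch already in memory. These steps are cheap, but their gradients are biased, because the iterates now depend on the batch.

Agarwal, Anil, Koren, Talwar and Zhang \cite{agarwal} gave convergence guarantees for this method. They consider convex losses that are $\beta$-smooth and $\rho$-Lipschitz in the Euclidean norm, and a comparator at distance $D$. For echoed gradient descent they prove the excess risk bound
\begin{equation}\label{eq:old}
O\left(\frac{\beta D^2}{KT}+\frac{\rho D}{\sqrt{BT}}\right),
\end{equation}
and for quadratic losses they improve the first term to $\beta D^2/(KT)^2$. Their general theorem requires the optimizer run on each batch to be uniformly stable.

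Stochastic optimization without echoing reaches much further than this setting. \emph{Does echoing work on the simplex, or in $\ell_q$? Does it tolerate heavy tails, where one outlier is replayed $K$ times? Can it be accelerated in these settings?} This paper answers all three questions affirmatively, with one algorithm whose inner optimizer need not be stable.

\subsection{Technical contributions}

We keep the model of \cite{agarwal}: each of $T$ fresh batches is available for $K$ evaluations of its averaged gradient.

\paragraph{Echoing in general geometry.}
Let the mirror map be uniformly convex of degree $q\ge2$. Let the losses be smooth of order $\kappa\in[1,2]$, where $\kappa=1$ is the nonsmooth case and $\kappa=2$ is the usual smooth case. Let the centered gradient noise have $\alpha$-th moment at most $\sigma^\alpha$, where $\alpha\in(1,2]$. Theorem~\ref{thm:general} gives the rate
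\begin{equation}\label{eq:new}
O\left(\frac{\beta D^\kappa}{(KT)^{\kappa+\kappa/q-1}}+\frac{\sigma D}{(BT)^{\min\{1/q,\;1-1/\alpha\}}}\right)
\end{equation}
once $T$ exceeds a threshold of order $\log\log K$. The constants depend only on $q$ and $\alpha$. Table~\ref{tab:rates} lists some cases. The first row extends the accelerated theorem of \cite{agarwal} from quadratics to all smooth convex losses, and replaces the Lipschitz constant by the noise level.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lll}
\toprule
Setting & Agarwal et al.\ \cite{agarwal} & Theorem~\ref{thm:general}\\
\midrule
Euclidean, smooth & $\frac{\beta D^2}{KT}+\frac{\rho D}{\sqrt{BT}}$ & $\frac{\beta D^2}{(KT)^2}+\frac{\sigma D}{\sqrt{BT}}$\\
Simplex or $\ell_1$ ball in $\R^n$, smooth & not covered & $\frac{\beta\log n}{(KT)^2}+\sigma\sqrt{\frac{\log n}{BT}}$\\
$\ell_q$ ball with $q>2$, smooth & not covered & $\frac{\beta D^2}{(KT)^{1+2/q}}+\frac{\sigma D}{(BT)^{1/q}}$\\
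Euclidean, smooth of order $\kappa<2$ & not covered & $\frac{\beta D^\kappa}{(KT)^{3\kappa/2-1}}+\frac{\sigma D}{\sqrt{BT}}$\\
Euclidean, smooth, moment $\alpha<2$ & not covered & $\frac{\beta D^2}{(KT)^2}+\frac{\sigma D}{(BT)^{1-1/\alpha}}$\\
\bottomrule
\end{tabular}
\caption{Echoed rates for general convex losses, up to constants. The noise has bounded variance except in the last row. The last column assumes $T\gtrsim\log\log K$.}
\label{tab:rates}
\end{table}

\paragraph{How many batches are needed.}
When $\kappa=q=\alpha=2$, the threshold drops to $O(\log^*K)$ if the losses are Lipschitz or if $K$ is polynomial in $B$ (Theorem~\ref{thm:smooth}). Without one of these conditions the doubly logarithmic threshold can be necessary. For $B=1$, every algorithm misses \eqref{eq:new} by a factor $\Omega(K^{2^{-T}})$ on some smooth Euclidean problem with bounded variance (Theorem~\ref{thm:lower}). Bounded gradients and bounded variance thus lead to provably different echoing problems.

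\paragraph{Envelope-based analysis.}
Our general theorem (Theorem~\ref{thm:main}) asks the inner optimizer to make progress only on a Moreau envelope of the population loss. This requirement is weaker than the combination of stability and regret used in \cite{agarwal}, and it also yields acceleration across batches.

\subsection{Motivation and context}

Choi et al.\ \cite{choi} studied echoing empirically, and Fischetti \cite{fischetti} gives a recent evaluation of when batch reuse saves data. Minibatch-prox \cite{wang} covers the Euclidean Lipschitz case in which $K$ is large enough to solve each proximal subproblem accurately.

Several results limit the approach through stable iterations. Nesterov's method can be exponentially unstable \cite{ak21}, mirror steps can be expansive \cite{asi}, and subgradient descent is much less stable than its smooth counterpart \cite{bassily}. With a single batch and nonsmooth losses, every method based on averaged gradients needs $\Omega(\varepsilon^{-4})$ steps to reach risk $\varepsilon$ in high dimension \cite{amir}. Attia and Koren \cite{ak22} restore stability for smooth losses by solving a regularized problem to high accuracy. They obtain the rate $\tilde O(1/K^2)$ in Euclidean space and $\tilde O(1/K)$ in general norms. Vary, Mart\'inez-Rubio and Rebeschini \cite{vary} extend their black-box reduction to $\ell_p$ norms. These two papers are the closest to ours in geometric scope, and both treat a single batch.

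Each term of \eqref{eq:new} is known on its own. The first is the noiseless rate of Nemirovski and Nesterov \cite{nn85}. The second is the rate of stochastic mirror descent when every step has a fresh example \cite{ny,vural}. Lan \cite{lan} combines the two for $\kappa=q=\alpha=2$, without echoing.

\subsection{The bias-variance problem without stability}

The optimization term improves when the optimizer moves aggressively on a batch, but an aggressive optimizer may overfit. We allow this to happen. We only maintain that the iterate is \emph{near} a point of small population loss. That point need not be computable: it is independent of the next batch, so it is a legitimate comparator for the next round. The last few batches shrink the distance to it until the iterate itself is good.

\subsection{Overview of techniques}

The first ingredient is the choice of the nearby point. We take the exact proximal point of the batch and average it over \emph{one} of its examples. Its population loss can be bounded using only convexity and a moment of the noise, in any norm (Lemma~\ref{lem:stab}). This refines the stability argument for regularized risk minimization \cite{be,ssss}.

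The second ingredient reconciles this point with momentum. In Euclidean space, one can absorb the gap between the iterate and the nearby point by shifting the comparator. A Bregman divergence is not translation invariant, and the shift may leave the domain. We therefore store the summands of the accelerated average as separate blocks, and let every later batch revise them under geometrically increasing penalties.

We also use established ideas. With the old blocks frozen, the outer loop is a contracting proximal method \cite{dn}. The inner loop is an accelerated composite method \cite{tseng,nesterov}. The closing rounds adapt iterative localization \cite{fkt} and recursive regularization \cite{az}. The Moreau envelope is used as a potential in \cite{dd}.

\section{Preliminaries}

\subsection{Problem definition}

Let $\|\cdot\|$ be a norm on $\R^n$, with dual $\|\cdot\|_*$. We minimize $F(w)=\E f(w,\xi)$ over a compact convex set $\W$. Each $f(\cdot,\xi):\R^n\to\R$ is convex, and $f(w,\cdot)$ is integrable for every $w$. We write $\nabla f$ for a measurable selection of subgradients and put $\nabla F=\E\nabla f$. For some $\beta,\sigma>0$, $\kappa\in[1,2]$ and $\alpha\in(1,2]$, we assume that for all $u,v\in\W$,
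\begin{align}
f(u,\xi)&\le f(v,\xi)+\ip{\nabla f(v,\xi)}{u-v}+\beta\|u-v\|^\kappa\quad\text{for all }\xi,\tag{A1}\label{A1}\\
\E\|\nabla f(v,\xi)-\nabla F(v)\|_*^\alpha&\le\sigma^\alpha.\tag{A2}\label{A2}
\end{align}

\paragraph{Minibatch optimization.}
In each of $T$ rounds, a batch $\xi_1,\dots,\xi_B$ of fresh i.i.d.\ examples arrives. The algorithm may evaluate $\frac1B\sum_i\nabla f(w,\xi_i)$ at $K$ adaptively chosen points $w\in\W$. It has no other access to the batch. In particular, it cannot split the batch or return to it later.

\subsection{Mirror maps}

Let $h$ be convex and continuously differentiable near $\W$, with Bregman divergence $V(u,v)=h(u)-h(v)-\ip{\nabla h(v)}{u-v}$. For an initial point $w_0\in\W$, a comparator $w^*\in\W$ and some $q\in[2,\infty)$, we assume
\begin{equation}\tag{A3}\label{A3}
V(w^*,w_0)\le1,\qquad \|u-v\|\le D,\qquad V(u,v)\ge(\|u-v\|/D)^q\qquad(u,v\in\W).
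\end{equation}
The standard examples are as follows.
\begin{itemize}
\item On the unit $\ell_q$ ball, $q\ge2$, take $h=\|\cdot\|_q^q$ and $D=2$.
\item On the unit $\ell_p$ ball, $1<p\le2$, take $h=\|\cdot\|_p^2$, $q=2$ and $D=2/\sqrt{p-1}$. The choice $p=1+1/\log_2 n$ handles the $\ell_1$ ball and the simplex, with $D=O(\sqrt{\log n})$.
\item For the setting of \cite{agarwal}, where $\|w_0-w^*\|_2\le D_0$, intersect the domain with the ball of radius $D_0$ around $w_0$. Take $h=\|\cdot-w_0\|_2^2/D_0^2$, $D=2D_0$ and $\sigma=2\rho$.
\end{itemize}

We use the three-point inequality, which follows from first-order optimality. If $g$ is convex, $c>0$, and $z$ minimizes $\psi=g+cV(\cdot,y)$ over $\W$, then
\begin{equation}\label{eq:three}
\psi(u)\ge\psi(z)+cV(u,z)\qquad(u\in\W).
\end{equation}
Throughout, we write
\[
\tau=\frac\kappa q,\qquad \gamma=\kappa+\tau-1,\qquad r=\max\Big\{q,\frac{\alpha}{\alpha-1}\Big\},\qquad s=\frac r{r-1}\le\alpha.
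\]
In the algorithms and their analysis we rescale the norm so that $D=1$. This replaces $\beta$ by $\beta D^\kappa$ and $\sigma$ by $\sigma D$. After rescaling, $V(u,v)\ge\|u-v\|^q\ge\|u-v\|^r$.

\section{The lifted echoing meta-algorithm}

Write $T=m+J$ with $m,J\ge1$, and fix a step size $\eta>0$. The state is a list of $t\le m$ blocks, $\bu=(u^1,\dots,u^t)\in\W^t$. With $\Lambda_t=t(t+1)/2$, define
\[
X(\bu)=\frac1{\Lambda_t}\sum_{i=1}^t i\,u^i,\qquad
\V(\bu,\bv)=\sum_{i=1}^t2^{t-i}V(u^i,v^i),\qquad
\phi(\bu,\xi)=\eta\Lambda_t\big(f(X(\bu),\xi)-F(w^*)\big).
\]
The length $t$ is always determined by the argument. Let $\Phi=\E\phi(\cdot,\xi)$, and let $\bar\phi$ be the average of $\phi$ over the current batch. The constant $F(w^*)$ plays no role in the updates. Since $\V$ is a Bregman divergence on $\W^t$, inequality \eqref{eq:three} applies to it.

The geometric weights keep the effective step size bounded as blocks accumulate. Define the seminorm $|\bu|=\|\sum_i i\,u^i\|/(2rt)$. For $b\in\{q,r\}$ we have $\|u^i-v^i\|\le(2^{i-t}\V(\bu,\bv))^{1/b}$ and $\sum_{j\ge0}2^{-j/b}\le2r$. Hence
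\begin{equation}\label{eq:semi}
|\bu-\bv|\le\min\{\V(\bu,\bv)^{1/q},\ \V(\bu,\bv)^{1/r}\}.
\end{equation}
Put
\[
H=8r^2\eta\beta m^{2-\kappa},\qquad G=2r\eta m\sigma.
\]
Since $\|X(\bu)-X(\bv)\|=\frac{4r}{t+1}|\bu-\bv|$, assumption \eqref{A1} gives
\begin{equation}\label{eq:smooth}
\phi(\bu,\xi)\le\phi(\bv,\xi)+\ip{\nabla\phi(\bv,\xi)}{\bu-\bv}+H|\bu-\bv|^\kappa.
\end{equation}
The same identity and \eqref{eq:semi} give, for every $g\in\R^n$,
\begin{equation}\label{eq:pair}
\eta\Lambda_t\,\big|\ip{g}{X(\bu)-X(\bv)}\big|\le G\,\frac{\|g\|_*}{\sigma}\,\V(\bu,\bv)^{1/r}.
\end{equation}

Algorithm~\ref{alg:meta} adds one block in each of the first $m$ rounds, and then increases the regularization. The inner algorithm receives the current regularization weight $M_t$, and the weight $P_t$ that the next round will place on its output.

\begin{algorithm}[h]
\caption{Lifted echoing meta-algorithm}\label{alg:meta}
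\begin{algorithmic}[1]
\State \textbf{Input:} inner algorithms $\A_t$; $w_0$; $\eta$; weights $1=R_0\le R_1\le\dots\le R_J<R_{J+1}=\infty$.
\For{$t=1,\dots,T$}
\State Let $\by_t$ be $(w_0)$ if $t=1$; $\bz_{t-1}$ with its last block repeated if $1<t\le m$; and $\bz_{t-1}$ if $t>m$.
\State Let $(M_t,P_t)$ be $(1,2)$ if $t<m$, and $(R_j,R_{j+1})$ if $t=m+j$ with $j\ge0$.
\State Receive a fresh batch, and run $\bz_t\gets\A_t(\by_t,M_t,P_t)$ on it.
\EndFor
\State \textbf{Output:} $w_\out=X(\bz_T)$.
\end{algorithmic}
\end{algorithm}

\subsection{Inner algorithms}

\paragraph{Accelerated mirror descent.}
This method is used in rounds $t<T$. Given $\by$ and $1\le M\le P<\infty$, set
\[
\theta=\frac{M^2}{2P},\qquad \mu=M-\theta\ge\frac M2.
\]
Take positive weights $a_1,\dots,a_K$ with partial sums $A_k$, where $A_0=0$ and $A_K=1$. Starting from $\bx_0=\bv_0=\by$, compute for $k=1,\dots,K$
\begin{align*}
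\bw_k&=(A_{k-1}\bx_{k-1}+a_k\bv_{k-1})/A_k,&
\ell_k(\bu)&=\bar\phi(\bw_k)+\ip{\nabla\bar\phi(\bw_k)}{\bu-\bw_k},\\
\bv_k&=\argmin_{\bu}\Big\{\sum_{j\le k}a_j\ell_j(\bu)+(\theta+\mu A_k)\V(\bu,\by)\Big\},&
\bx_k&=(A_{k-1}\bx_{k-1}+a_k\bv_k)/A_k.
\end{align*}
The output is $\bz=\bv_K$. Each step uses one batch gradient, at $X(\bw_k)\in\W$, and one mirror projection per block. No function values are needed.

\paragraph{A single mirror step.}
This method is used in round $T$. It returns $\bz=\argmin_\bu\{\ip{\nabla\bar\phi(\by)}{\bu}+M\V(\bu,\by)\}$.

\section{Convergence analyses}

For $P<\infty$, define the envelope
\[
\Phi_P(\bz)=\min_{\bv\in\W^t}\{\Phi(\bv)+P\,\V(\bv,\bz)\},
\]
and let $\Phi_\infty=\Phi$.

\begin{definition}[Envelope-bounded regret]\label{def:env}
An inner algorithm has \emph{$(M,P,\epsilon)$-bounded regret} if, for all fixed $\by,\bu\in\W^t$, its output $\bz$ from $\by$ on a fresh batch satisfies
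\[
\E\,\Phi_P(\bz)-\Phi(\bu)\le M\,\V(\bu,\by)-M\,\E\,\V(\bu,\bz)+\epsilon.
\]
\end{definition}

The hypotheses of the general theorem in \cite{agarwal} are $\epsilon$-uniform stability and potential-bounded regret. For the potential $M\V$, they imply this property with $P=\infty$. We need that case only in the last round.

\begin{theorem}\label{thm:main}
If each $\A_t$ has $(M_t,P_t,\epsilon_t)$-bounded regret, then Algorithm~\ref{alg:meta} satisfies
\[
\E F(w_\out)-F(w^*)\le\frac{2}{\eta m(m+1)}\Big(1+\sum_{t=1}^T\epsilon_t\Big).
\]
\end{theorem}

\begin{proof}
For $1\le t\le m$, let $w_t$ be the last block of $\bz_t$ and let $Q_t=\Phi_{P_t}(\bz_t)+V(w^*,w_t)$. For $t>m$, let $Q_t=\Phi_{P_t}(\bz_t)$. Put $Q_0=V(w^*,w_0)\le1$. We show that $\E Q_t\le\E Q_{t-1}+\epsilon_t$.

Condition on the first $t-1$ batches. Let $\bv$ attain the minimum in $\Phi_{P_{t-1}}(\bz_{t-1})$. For $t=1$, take $\bv$ to be the empty list, on which $\Phi$ and $\V$ vanish.

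If $t\le m$, apply Definition~\ref{def:env} with $\bu=(\bv,w^*)$. Convexity of $F$ gives $\Phi(\bu)\le\Phi(\bv)$. Moreover,
\[
\V(\bu,\by_t)=2\V(\bv,\bz_{t-1})+V(w^*,w_{t-1}),\qquad \V(\bu,\bz_t)\ge V(w^*,w_t).
\]
The claim follows, since $M_t=1$ and, for $t>1$, $P_{t-1}=2$.

If $t>m$, take $\bu=\bv$. Then $\Phi(\bu)+M_t\V(\bu,\by_t)=\Phi_{P_{t-1}}(\bz_{t-1})\le Q_{t-1}$, and the claim follows again.

Finally, sum over $t$ and use $Q_T=\eta\Lambda_m(F(w_\out)-F(w^*))$.
\end{proof}

We next verify the hypothesis of Theorem~\ref{thm:main} and derive the rates. The regret lemma is proved in Appendix~\ref{app:regret}, the lemmas on stability in Appendix~\ref{app:stab}, and the convergence theorems in Appendix~\ref{app:main}.

\subsection{Echoed accelerated mirror descent}

For a fixed center $\by$ and a weight $\mu>0$, write
\[
\Psi=\bar\phi+\mu\V(\cdot,\by),\qquad \bp=\argmin\Psi,\qquad \omega(\mu)=G^s(\mu B)^{1-s}.
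\]
The first lemma is deterministic. We use the convention $0^0=1$.

\begin{lemma}[Regret of the proximal point]\label{lem:regret}
Let $\delta\ge0$, and suppose that one of the following holds:
\begin{enumerate}
\item[(a)] $4H\le K^\gamma\theta^\tau\delta^{1-\tau}$;
\item[(b)] $\kappa=q=2$, $\max\{H,M\}\le K^2/32$, and $P\le M^22^{\sqrt M}$.
\end{enumerate}
Then there are weights $a_k$, independent of the batch, for which accelerated mirror descent satisfies
\begin{equation}\label{eq:cert}
\Psi(\bp)\le\bar\phi(\bu)+M\V(\bu,\by)-M\V(\bu,\bz)+\delta\qquad\text{for all }\bu\in\W^t.
\end{equation}
\end{lemma}

\begin{lemma}[Stability by averaging out one example]\label{lem:stab}
Let $\bar\bp=\E[\bp\mid\xi_2,\dots,\xi_B]$. Then
\[
\E\,\Phi(\bar\bp)\le\E\,\bar\phi(\bp)+\omega(\mu),\qquad \E[\Psi(\bar\bp)-\Psi(\bp)]\le\omega(\mu)/B.
\]
If $\|\nabla F\|_*\le\sigma$ on $\W$, then also $\E\,\Phi(\bp)\le\E\,\bar\phi(\bp)+2\omega(\mu)$. Assumption \eqref{A1} is not needed.
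\end{lemma}

Set $\chi=1/B$ in general. When $\|\nabla F\|_*\le\sigma$ on $\W$, we may instead set $\chi=0$.

\begin{lemma}[Envelope-bounded regret of the inner algorithms]\label{lem:env}
Under the conditions of Lemma~\ref{lem:regret}, accelerated mirror descent has $(M,P,\epsilon)$-bounded regret with
\[
\epsilon=\Big(4+\frac{2\chi P}{M}\Big)\omega(M)+\frac{2P}{M}\,\delta.
\]
If $H\le M^\tau$, a single mirror step has $(M,\infty,\omega(M)+1)$-bounded regret.
\end{lemma}

Together with Theorem~\ref{thm:main}, these lemmas give our main result. Below, $C$ denotes an absolute constant.

\begin{theorem}[Echoing in general geometry]\label{thm:general}
Assume \eqref{A1}--\eqref{A3}. Let $\lambda=\min\{1+\kappa/q,\,s\}$ and
\[
J=\big\lceil\log_\lambda\big(q\log_2(2K)\big)\big\rceil.
\]
For all $B,K\ge1$ and $T>J$, Algorithm~\ref{alg:meta} with $m=T-J$ and the parameters of Appendix~\ref{app:main} satisfies
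\[
\E F(w_\out)-F(w^*)\le Cr^3\left(\frac{\beta D^\kappa}{(Km)^{\kappa+\kappa/q-1}}+\frac{\sigma D}{(Bm)^{1/r}}\right).
\]
In particular, \eqref{eq:new} holds whenever $T\ge2J$.
\end{theorem}

\subsection{Fewer batches for smooth losses}

When $\kappa=q=2$, the inner method converges linearly, so the weights $R_j$ can grow much faster. Let $\log^*K$ be the number of applications of $\log_2$ that bring $K$ down to at most $1$.

\begin{theorem}[Echoing for smooth losses]\label{thm:smooth}
Assume \eqref{A1}--\eqref{A3} with $\kappa=q=\alpha=2$. There is a schedule with
\[
J\le1+\log^*K+\big\lceil\log_{3/2}\max\{1,\log_{4B}(K^2)\}\big\rceil
\]
such that, for every $T>J$,
\[
\E F(w_\out)-F(w^*)\le C\left(\frac{\beta D^2}{K^2(T-J)^2}+\frac{\sigma D}{\sqrt{B(T-J)}}\right).
\]
If $\|\nabla F\|_*\le\sigma$ on $\W$, one can take $J\le1+\log^*K$.
\end{theorem}

The last case includes all $\rho$-Lipschitz losses, with $\sigma=2\rho$. Under the assumptions of \cite{agarwal}, their rate for quadratics therefore holds for every convex loss once $T\ge2+2\log^*K$.

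\section{Lower bounds}

\paragraph{The two terms of the rate.}
On the unit $\ell_q$ ball in high dimension, neither term of \eqref{eq:new} can be improved. When all examples coincide, an echoed method makes $KT$ queries to a fixed function. Every deterministic method of this kind has worst-case error $\Omega_q(\beta(KT)^{-\gamma})$; see \cite{gn} for $\kappa>1$ and \cite{ny} for $\kappa=1$.

The statistical term is forced by two classical families of linear losses (cf.\ \cite{ny,vural}). Let $N=BT$.
\begin{itemize}
\item Take $f(w,\xi)=\sigma b_\xi w_\xi$, where $\xi$ is uniform on $2N$ coordinates and the $b_i$ are hidden random signs. The optimum is $-\sigma(2N)^{-1/q}$. A learner sees at most $N$ signs, so its expected loss is at least $-\sigma N^{-1/q}/2$.
\item Take $f(w,\xi)=\xi w_1$, where $\xi=b\sigma(2N)^{1/\alpha}$ with probability $1/(2N)$ and $\xi=0$ otherwise. The random sign $b$ stays hidden with probability at least $1/2$, so the expected excess risk is at least $\sigma(2N)^{1/\alpha-1}/2$.
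\end{itemize}
Both families satisfy \eqref{A2} with $2\sigma$ in place of $\sigma$.

\paragraph{The number of batches.}
The next theorem, proved in Appendix~\ref{app:lower}, shows that the condition on $T$ is also needed.

\begin{theorem}\label{thm:lower}
Let $N=BT$ and $K\ge4^{2^N}$. There are $n,\beta,\sigma$, depending only on $B,K,T$, with the following property. For every randomized algorithm on the Euclidean unit ball $\W\subset\R^n$, some problem satisfying \eqref{A1} and \eqref{A2} with $\kappa=\alpha=2$ has
\[
\E F(w_\out)-\min_\W F\ge\frac{K^{2^{-N}}}{64}\left(\frac\beta{K^2}+\frac\sigma{\sqrt{BT}}\right).
\]
This holds even if each of the $KT$ queries reveals the values and gradients of all $N$ individual losses.
\end{theorem}

For $B=1$, attaining \eqref{eq:new} with any fixed constant therefore requires $T\ge\log_2\log_2K-O(1)$. In the same setting, Theorem~\ref{thm:general} has $J=1+\lceil\log_2\log_2(2K)\rceil$.

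\section{Conclusion}

After a few batches, echoed gradients reduce the optimization term as fast as exact gradients do, and the statistical term is unharmed. This requires neither Euclidean geometry nor finite variance.

Some limitations remain. The guarantees hold in expectation, and the tuning uses the problem parameters. The method stores up to $T$ blocks, so it economizes on gradient evaluations at a cost in memory and projections. Theorem~\ref{thm:lower} matches the threshold only for bounded $B$. For smooth Lipschitz losses, we do not know whether the $O(\log^*K)$ closing rounds can be removed.

\begin{thebibliography}{99}\small
\bibitem{agarwal} N.~Agarwal, R.~Anil, T.~Koren, K.~Talwar, and C.~Zhang. Stochastic optimization with laggard data pipelines. \emph{NeurIPS}, 2020. arXiv:2010.13639.
\bibitem{az} Z.~Allen-Zhu. How to make the gradients small stochastically: Even faster convex and nonconvex SGD. \emph{NeurIPS}, 2018.
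\bibitem{amir} I.~Amir, Y.~Carmon, T.~Koren, and R.~Livni. Never go full batch (in stochastic convex optimization). \emph{NeurIPS}, 2021.
\bibitem{asi} H.~Asi, V.~Feldman, T.~Koren, and K.~Talwar. Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry. \emph{ICML}, 2021.
\bibitem{ak21} A.~Attia and T.~Koren. Algorithmic instabilities of accelerated gradient descent. \emph{NeurIPS}, 2021.
\bibitem{ak22} A.~Attia and T.~Koren. Uniform stability for first-order empirical risk minimization. \emph{COLT}, 2022.
\bibitem{bassily} R.~Bassily, V.~Feldman, C.~Guzm\'an, and K.~Talwar. Stability of stochastic gradient descent on nonsmooth convex losses. \emph{NeurIPS}, 2020.
\bibitem{be} O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{JMLR}, 2002.
\bibitem{choi} D.~Choi, A.~Passos, C.~J. Shallue, and G.~E. Dahl. Faster neural network training with data echoing. arXiv:1907.05550, 2019.
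\bibitem{dd} D.~Davis and D.~Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. \emph{SIAM J. Optim.}, 2019.
\bibitem{dn} N.~Doikov and Y.~Nesterov. Contracting proximal methods for smooth convex optimization. \emph{SIAM J. Optim.}, 2020.
\bibitem{feldman} V.~Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. \emph{NeurIPS}, 2016.
\bibitem{fkt} V.~Feldman, T.~Koren, and K.~Talwar. Private stochastic convex optimization: Optimal rates in linear time. \emph{STOC}, 2020.
\bibitem{fischetti} M.~Fischetti. Minibatch persistency, eight years later: What batch reuse costs in steps and joules, and what it saves in data. arXiv:2609.13922, 2026.
\bibitem{gn} C.~Guzm\'an and A.~Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. \emph{J. Complexity}, 2015.
\bibitem{lan} G.~Lan. An optimal method for stochastic composite optimization. \emph{Math. Program.}, 2012.
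\bibitem{nn85} A.~Nemirovski and Y.~Nesterov. Optimal methods of smooth convex minimization. \emph{USSR Comput. Math. Math. Phys.}, 1985.
\bibitem{ny} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{nesterov} Y.~Nesterov. Gradient methods for minimizing composite functions. \emph{Math. Program.}, 2013.
\bibitem{ssss} S.~Shalev-Shwartz, O.~Shamir, N.~Srebro, and K.~Sridharan. Learnability, stability and uniform convergence. \emph{JMLR}, 2010.
\bibitem{tseng} P.~Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.
\bibitem{vary} S.~Vary, D.~Mart\'inez-Rubio, and P.~Rebeschini. Black-box uniform stability for non-Euclidean empirical risk minimization. \emph{AISTATS}, 2025.
\bibitem{vural} N.~M. Vural, L.~Yu, K.~Balasubramanian, S.~Volgushev, and M.~A. Erdogdu. Mirror descent strikes again: Optimal stochastic convex optimization under infinite noise variance. \emph{COLT}, 2022.
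\bibitem{wang} J.~Wang, W.~Wang, and N.~Srebro. Memory and communication efficient distributed stochastic optimization with minibatch-prox. \emph{COLT}, 2017.
\bibitem{ws} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. \emph{NeurIPS}, 2016.
\end{thebibliography}

\appendix

\section{Proof of the regret lemma}\label{app:regret}

\begin{proof}[Proof of Lemma~\ref{lem:regret}]
Let $c_k=\theta+\mu A_k$ and $\psi_k=\sum_{j\le k}a_j\ell_j+c_k\V(\cdot,\by)$. Then $\bv_k$ minimizes $\psi_k$, also for $k=0$. Put $d_k=\V(\bv_k,\bv_{k-1})$, and let $\Psi_k=\ell_k+\mu\V(\cdot,\by)$, a convex minorant of $\Psi$. Since $\psi_k=\psi_{k-1}+a_k\Psi_k$, inequality \eqref{eq:three} gives
\[
\psi_k(\bv_k)\ge\psi_{k-1}(\bv_{k-1})+c_{k-1}d_k+a_k\Psi_k(\bv_k).
\]
We have $\bx_k-\bw_k=(a_k/A_k)(\bv_k-\bv_{k-1})$. By \eqref{eq:smooth}, \eqref{eq:semi} and convexity of $\Psi_k$,
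\[
A_k\Psi(\bx_k)\le A_{k-1}\Psi(\bx_{k-1})+a_k\Psi_k(\bv_k)+HA_k(a_k/A_k)^\kappa d_k^\tau.
\]
Subtracting the first inequality from the second and summing over $k$ yields
\[
\Psi(\bp)\le\Psi(\bx_K)\le\psi_K(\bz)+\sum_{k=1}^KE_k,\qquad E_k=HA_k(a_k/A_k)^\kappa d_k^\tau-c_{k-1}d_k.
\]
As $c_K=M$, inequality \eqref{eq:three} also gives, for all $\bu$,
\[
\psi_K(\bz)+M\V(\bu,\bz)\le\psi_K(\bu)\le\bar\phi(\bu)+M\V(\bu,\by).
\]
It remains to choose weights with $\sum_kE_k\le\delta$.

\emph{Case (a).} Take $a_k=2k/(K(K+1))$. The quantity $k(k+1)^{1-\kappa}$ increases with $k$, so
\[
A_k(a_k/A_k)^\kappa=\frac{2^\kappa k(k+1)^{1-\kappa}}{K(K+1)}\le4K^{-\kappa}.
\]
The hypothesis says that $4HK^{-\kappa}\le\theta^\tau(\delta/K)^{1-\tau}$. Therefore
\[
E_k\le(\theta d_k)^\tau(\delta/K)^{1-\tau}-\theta d_k\le\delta/K.
\]

\emph{Case (b).} Let $\bar H=K^2/32$. Define positive numbers $\tilde a_k$, with partial sums $\tilde A_k$, by
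\[
\bar H\tilde a_k^2=\tilde A_k(\theta+\mu\tilde A_{k-1}).
\]
This recursion implies both
\[
\sqrt{\tilde A_k}-\sqrt{\tilde A_{k-1}}\ge\tfrac12\sqrt{\theta/\bar H}
\qquad\text{and}\qquad
\tilde A_k\ge(1+x)\tilde A_{k-1},\quad\text{where }x=\sqrt{\frac M{2\bar H}}=\frac{4\sqrt M}K\le1.
\]
Use the first bound for $\lceil K/2\rceil$ steps and the second for the remaining steps. Since $1\le M\le\bar H$, we have $K\ge2$ and $\lfloor K/2\rfloor\ge K/3$. Also $1+x\ge2^x$. Thus
\[
\tilde A_K\ge\frac{\theta K^2}{16\bar H}\,2^{xK/3}\ge\frac{M^2}P\,2^{\sqrt M}\ge1.
\]
The weights $a_k=\tilde a_k/\tilde A_K$ then satisfy $Ha_k^2\le A_kc_{k-1}$, so $E_k\le0$.
\end{proof}

\section{Stability proofs}\label{app:stab}

All expectations below are finite. Indeed, a random convex function that is integrable at each point of $\R^n$ has an integrable supremum and an integrable Lipschitz constant on every compact set.

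\begin{proof}[Proof of Lemma~\ref{lem:stab}]
Let $d=\E\,\V(\bar\bp,\bp)$. The point $\bar\bp$ lies in $\W^t$ and is a function of $\xi_2,\dots,\xi_B$. Hence
\[
\E\,\phi(\bar\bp,\xi_1)=\E\,\Phi(\bar\bp),\qquad \E\ip{\nabla\Phi(\bar\bp)}{\bar\bp-\bp}=0.
\]
Convexity gives
\begin{equation}\label{eq:one}
\E[\phi(\bar\bp,\xi_1)-\phi(\bp,\xi_1)]\le\E\ip{\nabla\phi(\bar\bp,\xi_1)-\nabla\Phi(\bar\bp)}{\bar\bp-\bp}\le Gd^{1/r}.
\end{equation}
The last step uses \eqref{eq:pair}, H\"older's inequality with exponents $s$ and $r$, and \eqref{A2} at the point $X(\bar\bp)$, which is independent of $\xi_1$.

The function $\Psi-\phi(\cdot,\xi_1)/B$ is convex and does not depend on $\xi_1$. By the conditional Jensen inequality, its expectation at $\bar\bp$ is at most its expectation at $\bp$. Combining this with \eqref{eq:three} and \eqref{eq:one}, we get
\[
\mu d\le\E[\Psi(\bar\bp)-\Psi(\bp)]\le Gd^{1/r}/B.
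\]
It follows that $d\le(G/(\mu B))^s$, so $Gd^{1/r}\le\omega(\mu)$. This proves the second claim.

The minimizer $\bp$ is unique, and hence symmetric in the examples. Thus $\E\,\phi(\bp,\xi_1)=\E\,\bar\phi(\bp)$, and \eqref{eq:one} proves the first claim.

If $\|\nabla F\|_*\le\sigma$, then convexity, \eqref{eq:pair} and Jensen's inequality give $\E[\Phi(\bp)-\Phi(\bar\bp)]\le Gd^{1/r}\le\omega(\mu)$. This proves the last claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:env}]
Let $\hat\bp=\bar\bp$ if $\chi=1/B$, and $\hat\bp=\bp$ if $\chi=0$. In both cases, Lemma~\ref{lem:stab} and Jensen's inequality give
\[
\E\,\Phi(\hat\bp)\le\E\,\bar\phi(\bp)+2\omega(\mu),\qquad
\E[\Psi(\hat\bp)-\Psi(\bp)]\le\chi\omega(\mu),\qquad
\E\,\V(\hat\bp,\by)\le\E\,\V(\bp,\by).
\]
We use \eqref{eq:cert} twice. At a fixed comparator $\bu$, it yields
\begin{equation}\label{eq:first}
\E\,\Phi(\hat\bp)+\mu\,\E\,\V(\bp,\by)\le\Phi(\bu)+M\V(\bu,\by)-M\,\E\,\V(\bu,\bz)+2\omega(\mu)+\delta.
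\end{equation}
Since \eqref{eq:cert} holds for all comparators simultaneously, we may also apply it at $\hat\bp$. This gives
\[
M\V(\hat\bp,\bz)\le\Psi(\hat\bp)-\Psi(\bp)+\theta\V(\hat\bp,\by)+\delta.
\]
Multiply by $P/M$, take expectations, and use $\theta P/M=M/2\le\mu$:
\begin{equation}\label{eq:second}
P\,\E\,\V(\hat\bp,\bz)\le\mu\,\E\,\V(\bp,\by)+\frac PM\big(\chi\omega(\mu)+\delta\big).
\end{equation}
Add \eqref{eq:first} and \eqref{eq:second}. The first claim follows, because $\Phi_P(\bz)\le\Phi(\hat\bp)+P\V(\hat\bp,\bz)$, $\omega(\mu)\le2\omega(M)$ and $P\ge M$.

For the single mirror step, let $\bar\ell$ and $\ell$ be the linearizations of $\bar\phi$ and $\Phi$ at $\by$. The losses linearized at $X(\by)$ satisfy \eqref{A2}, and $\bz$ is their exact proximal point with weight $M$. Since $\ell$ is affine, it commutes with conditional expectation, so Lemma~\ref{lem:stab} gives
\[
\E\,\ell(\bz)\le\E\,\bar\ell(\bz)+\omega(M).
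\]
By \eqref{eq:smooth}, \eqref{eq:semi} and $H\le M^\tau$,
\[
\Phi(\bz)\le\ell(\bz)+(M\V(\bz,\by))^\tau\le\ell(\bz)+M\V(\bz,\by)+1.
\]
By \eqref{eq:three},
\[
\bar\ell(\bz)+M\V(\bz,\by)\le\bar\ell(\bu)+M\V(\bu,\by)-M\V(\bu,\bz).
\]
Combine these three inequalities with $\E\,\bar\ell(\bu)=\ell(\bu)\le\Phi(\bu)$.
\end{proof}

\section{Proofs of the convergence theorems}\label{app:main}

In both theorems, choose $\eta$ by
\begin{equation}\label{eq:eta}
\frac1{\eta m^2}=\frac{256r^2\beta}{(Km)^\gamma}+\frac{2r\sigma}{(Bm)^{1/r}}.
\end{equation}
Substituting into the definitions of $H$ and $G$ gives
\begin{equation}\label{eq:budget}
32H\le K^\gamma m^{\tau-1}\le K^\gamma,\qquad \omega(M)\le M^{1-s}/m.
\end{equation}
In rounds $t<m$ we have $\theta=1/4$, so condition (a) of Lemma~\ref{lem:regret} holds with $\delta=1/m$. Lemma~\ref{lem:env} gives $\epsilon_t\le12/m$, and these rounds contribute at most $12$ in total. The last round contributes at most $2$, provided that $H\le R_J^\tau$. It remains to check this proviso and to treat rounds $m+j$ with $0\le j<J$.

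\begin{proof}[Proof of Theorem~\ref{thm:general}]
Take $R_j=2^{\lambda^j+j-1}$ for $0\le j\le J$, and let $\pi_j=2^{-(\lambda-1)j}$. Since $1+1/r\le\lambda\le2$, for $j<J$ we have
\[
R_{j+1}=2^\lambda\pi_jR_j^\lambda\le4\pi_jR_j^\lambda,\qquad\text{and also}\qquad \sum_{j\ge0}\pi_j\le2r.
\]
In round $m+j$, use $\delta=\pi_jR_j/R_{j+1}$. As $1+\tau\ge\lambda$,
\[
\theta^\tau\delta^{1-\tau}=2^{-\tau}\pi_j^{1-\tau}\,\frac{R_j^{1+\tau}}{R_{j+1}}\ge\frac18.
\]
Condition (a) therefore follows from \eqref{eq:budget}. As $s\ge\lambda$, Lemma~\ref{lem:env} gives
\[
\epsilon_{m+j}\le\frac{6R_{j+1}}{R_j^s}+2\pi_j\le26\pi_j.
\]
By the choice of $J$, we have $R_J\ge2^{\lambda^J}\ge K^q$. Hence $R_J^\tau\ge K^\kappa\ge K^\gamma\ge H$.

Altogether, $1+\sum_t\epsilon_t\le15+52r\le60r$. Theorem~\ref{thm:main} bounds the excess risk by $120r/(\eta m^2)$. Substitute \eqref{eq:eta} and undo the rescaling of the norm. The last assertion follows because $m\ge T/2$ when $T\ge2J$, and $\gamma\le2$.
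\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Here $\tau=1$ and $\gamma=r=s=2$. Take
\[
R_0=1,\qquad R_1=4,\qquad R_{j+1}=\min\big\{R_j^2\,2^{\sqrt{R_j}},\ R_j^{3/2}/\chi\big\}\quad(j\ge1),
\]
where $1/0=\infty$. Stop at the first $J\ge1$ with $R_J\ge K^2/32$. Then $H\le R_J$ by \eqref{eq:budget}.

Round $m$ has $\theta=1/8$, so condition (a) holds with $\delta=0$, and $\epsilon_m\le12$. For $1\le j<J$, condition (b) holds with $\delta=0$, and
\[
\epsilon_{m+j}\le\Big(4+\frac{2\chi R_{j+1}}{R_j}\Big)\frac1{R_j}\le\frac6{\sqrt{R_j}}.
\]
These errors sum to at most $11$, because $R_{j+1}\ge R_j^{3/2}\ge2R_j$ for $j\ge1$. Hence $1+\sum_t\epsilon_t\le38$, and the rate follows from Theorem~\ref{thm:main} and \eqref{eq:eta}.

To bound $J$, continue the recursion indefinitely. Let $b_1=1$ and $b_{j+1}=2^{b_j}$. By induction, $R_j\ge\min\{4b_j^2,4/\chi\}$ for $j\ge1$. At $j=1+\log^*K$ we have $b_j\ge K$, so $R_j\ge\min\{4K^2,4/\chi\}$. This settles the case $\chi=0$. If $\chi=1/B$ and the schedule has not yet stopped, then $R_j\ge4B$. After $i$ further steps, $R_{j+i}\ge(4B)^{(3/2)^i}$, which is at least $K^2$ once $(3/2)^i\ge\log_{4B}(K^2)$.
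\end{proof}

\section{Proof of the lower bound}\label{app:lower}

The construction is a smoothed maximum of affine functions \cite{ny,gn}, hidden by a random embedding \cite{ws}. As in \cite{ssss,feldman,amir}, it contains a penalty that unseen examples charge and seen examples do not. Here the penalties are nested, so that one survives however the algorithm combines its examples.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Set
\[
\Gamma=\frac{K^{2^{-N}}}4\ge1,\qquad \nu=\frac\Gamma{\sqrt N},\qquad L^2=3(2\Gamma^2)^{2^N},\qquad \Delta=\frac\nu{4N},\qquad \beta=\frac{L^2}\Delta,\qquad \sigma=3.
\]

\emph{The vectors.} Examples are uniform on a finite set $\Xi$, whose size is chosen large below. Take a Euclidean space $\R^k$ with an orthonormal basis consisting of $u_0$ and one vector $u_{A,\xi}$ for each $A\subset\Xi$ with $|A|\le N$ and each $\xi\notin A$. Let $d_0=\nu^2$ and $d_{j+1}=(j+1)N^jd_j^2$. Define
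\[
c_\emptyset=\nu u_0,\qquad c_A=-N^{(|A|-1)/2}\,d_{|A|-1}\sum_{\xi\in A}u_{A\setminus\{\xi\},\xi}\quad(1\le|A|\le N).
\]
These vectors are mutually orthogonal, and $\|c_A\|^2=d_{|A|}$. For $\xi\notin A$, put
\[
e_{A,\xi}=c_A+N^{-|A|/2}u_{A,\xi},\qquad g_{A,\xi}=\sum_{A'\subseteq A}e_{A',\xi}.
\]
For fixed $\xi$, the vectors $e_{A,\xi}$ are mutually orthogonal.

The numbers $\tilde d_j=N^{j+1}d_j$ satisfy $\tilde d_0=\Gamma^2$ and $\tilde d_{j+1}=(j+1)\tilde d_j^2$. By induction, $(j+2)\tilde d_j\le(2\Gamma^2)^{2^j}$. Also $\sum_{A'\subseteq A}N^{-|A'|}\le(1+1/N)^N\le3$. Hence
\[
\|g_{A,\xi}\|^2\le3\big(1+\max_{j\le N}\tilde d_j\big)\le L^2.
\]

\emph{The losses.} Define
\[
\varphi_\xi(x)=\max_{A\not\ni\xi,\ |A|\le N}\{\ip{g_{A,\xi}}x-|A|\Delta\},\qquad
f_\xi(x)=\min_v\{\varphi_\xi(v)+\beta\|v-x\|^2\}.
\]
We use the standard properties of this Moreau envelope. It is convex, and its gradient is $2\beta$-Lipschitz, so \eqref{A1} holds. The gradient lies in the convex hull of the slopes $g_{A,\xi}$. The minimizing $v$ is within $L/(2\beta)$ of $x$. Finally, $\varphi_\xi-\Delta/4\le f_\xi\le\varphi_\xi$.

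The instance is $f(w,\xi)=f_\xi(U^\top w)$, where $U:\R^k\to\R^n$ is a uniformly random isometric embedding. Every slope has inner product $\nu$ with $u_0$, so $\min_\W F\le F(-Uu_0)\le-\nu$.

\emph{The variance.} Let $\Pi_\xi$ project onto the span of those $u_{A,\xi'}$ with $\xi\in A\cup\{\xi'\}$. For every fixed $x$,
\begin{equation}\label{eq:proj}
\E\|\Pi_\xi x\|^2\le(N+1)\|x\|^2/|\Xi|.
\end{equation}
Moreover, $\|\Pi_\xi g_{A,\xi}\|^2\le3$, so $\|\Pi_\xi\nabla f_\xi(x)\|\le\sqrt3$.

Draw $\xi,\xi'$ independently, and let $O$ be the orthogonal map that exchanges these two labels. Then $\nabla f_{\xi'}(x)=O\nabla f_\xi(Ox)$, and $\|Ov-v\|\le2\|\Pi_\xi v\|+2\|\Pi_{\xi'}v\|$ for all $v$. Therefore
\[
\|\nabla f_{\xi'}(x)-\nabla f_\xi(x)\|\le2\sqrt3+2\|\Pi_{\xi'}\nabla f_\xi(x)\|+4\beta\big(\|\Pi_\xi x\|+\|\Pi_{\xi'}x\|\big).
\]
Neither $L$ nor $\beta$ depends on $|\Xi|$. By \eqref{eq:proj}, the terms after the first tend to zero in mean square as $|\Xi|\to\infty$, uniformly over $\|x\|\le1$. The variance is half the mean square of the left side. It is thus at most $9$ for large $|\Xi|$, which gives \eqref{A2}.

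\emph{What the algorithm sees.} Let $S$ be the set of sampled examples, so $|S|\le N$. Let $E_S$ be the span of the $e_{A,\xi}$ with $A\cup\{\xi\}\subseteq S$. Call $x\in\R^k$ \emph{close} if $\operatorname{dist}(x,E_S)\le\Delta/(4L)$. For $\xi\in S$, define $f_\xi^S$ like $f_\xi$, but with the maximum restricted to $A\subseteq S$.

We claim that $f_\xi$ and $f_\xi^S$ have the same value and gradient at every close $x$. The minimizer $v$ defining $f_\xi(x)$ is within $3\Delta/(4L)$ of $E_S$. If $A\not\subseteq S$, then $g_{A,\xi}-g_{A\cap S,\xi}$ has norm at most $L$. It is orthogonal to $E_S$, because each of its coordinates involves a label outside $S$. The piece indexed by $A$ is therefore at least $\Delta/4$ below the piece indexed by $A\cap S$ at $v$. So the two maxima agree near $v$. By convexity, $v$ is also the minimizer defining $f^S_\xi(x)$, and both gradients equal $2\beta(x-v)$. This proves the claim.

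Now run the algorithm on the losses $f_\xi^S(U^\top\cdot)$. They depend on $U$ only through its restriction to $E_S$. Condition on this restriction, on the examples, and on the algorithm's randomness. The $KT$ queries and the output are then fixed. For a unit vector $v\perp E_S$, the vector $Uv$ is uniform on the unit sphere of a subspace of dimension at least $n-k$. Each of these $KT+1$ points $w$ therefore satisfies
\[
\E\operatorname{dist}(U^\top w,E_S)^2\le\frac k{n-k}.
\]
For large $n$, Markov's inequality and a union bound show that, with probability at least $1/2$, all the points $U^\top w$ are close. On this event the run coincides with the run on the true losses.

\emph{The risk.} Whenever $A\cup\{\xi\}\subseteq S$ and $\xi\notin A$,
\[
\Big\langle\sum_{A'\subseteq S}c_{A'},\,e_{A,\xi}\Big\rangle=\|c_A\|^2+N^{-|A|/2}\ip{c_{A\cup\{\xi\}}}{u_{A,\xi}}=d_{|A|}-d_{|A|}=0.
\]
Hence $g_{S,\xi'}\perp E_S$ for every $\xi'\notin S$. At a close point $x$ with $\|x\|\le1$, the piece indexed by $S$ gives
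\[
f_{\xi'}(x)\ge-\Delta/4-N\Delta-\Delta/4\ge-3\nu/8\qquad(\xi'\notin S).
\]
The examples in $S$ have total mass at most $N/|\Xi|$, and their losses are at least $-L-\Delta/4$. For large $|\Xi|$, the population loss at $x$ is thus at least $-\nu/2$.

The excess risk is always nonnegative, and it is at least $\nu/2$ with probability at least $1/2$. Some fixed $U$ therefore gives expected excess risk at least $\nu/4$. Finally, $12N^2\le8^{2^N}$ and $K^2=(16\Gamma^2)^{2^N}$, so
\[
\frac\beta{K^2}=\frac{12N^2(2\Gamma^2)^{2^N}}{\Gamma^2K^2}\,\nu\le\frac\nu\Gamma,\qquad \frac\sigma{\sqrt N}=\frac{3\nu}\Gamma.
\]
It follows that $\nu/4\ge\frac\Gamma{16}\big(\beta/K^2+\sigma/\sqrt N\big)$, which is the stated bound.
\end{proof}

\end{document}
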